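\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem*{known}{The UIR theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\cat}{\mathbin{\|}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimal Equilibria in Competitive Search\\ with Results Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility-induced ranking, due to Reinman, Madmon, Tennenholtz and Kurland, guarantees that a competition among $n$ publishers over a diversified result list has an equilibrium. That equilibrium may consist of identical documents, and its share of the optimal user welfare can approach $1/n$. We present a ranking function under which an equilibrium exists and \emph{every} equilibrium is exactly optimal. It uses no payments and hides no documents. The result holds for every aspect distribution and every continuous user utility under which deleting a result does not hurt the results below it, including the coverage and novelty utilities. A variant extends the guarantee to coalitions and to no-regret learning. We also answer, for the coverage utility, the open question of whether randomized ranking mitigates the tradeoff between diversity and stability: it can make any corpus that keeps a margin of $O(\log n/n)$ from the boundary of the embedding space the unique equilibrium.
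\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{competitive search}, publishers choose their content with the ranking function in mind~\cite{KT22}. A ranking function therefore determines which documents are written, as well as the order in which they are shown. Ranking by relevance alone encourages publishers to imitate one another and can leave users poorly served~\cite{BTK17,RRTK17}. Diversifying the results is a natural remedy~\cite{Mordo25}.

Reinman et al.~\cite{RMTK26} showed that two standard diversification methods, xQuAD and xMMR, can induce games with no equilibrium. Their main theorem restores stability through \emph{utility-induced ranking} (UIR), which fills each position with the document that gives users the most at that position. The theorem does not say whether the stable corpus is a good one. Under the coverage utility and a symmetric aspect distribution, all publishers write the same document. For other utilities, UIR can lose a factor arbitrarily close to $n$ in user welfare (Observation~\ref{obs:uir}).

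We show that stability requires no loss of welfare. Our \emph{welfare-induced ranking} (WIR) scores a document by the best list that could still be completed around it, where the completion may use documents that nobody has published. Like UIR, it has an equilibrium given by a recursive formula. In addition, every one of its equilibria attains the welfare of a planner who writes and orders all $n$ documents herself (Theorem~\ref{thm:wir}). No ranking function can do better. The result needs a slightly stronger monotonicity condition than that of~\cite{RMTK26}. Both utilities studied there satisfy it, and it cannot be dropped. Without it, we still match the best equilibrium of any deterministic ranking function (Proposition~\ref{prop:second}).

If the ranker commits to one optimal list, that list resists deviations by coalitions, and even coarse correlated equilibria are optimal (Theorem~\ref{thm:anchor}). Finally, Reinman et al.\ ask whether randomized ranking can fundamentally alter incentives and ease the tradeoff between diversity and stability. We give a positive answer for the coverage utility, the case in which the tradeoff persists under UIR (Theorem~\ref{thm:random}).

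\paragraph{Paper organization}
Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:game} set up the ranking model and the game. Section~\ref{sec:wir} introduces WIR and proves the welfare guarantees, Section~\ref{sec:div} studies diversity, and Section~\ref{sec:conc} concludes. The remaining proofs are in Appendix~\ref{app:proofs}, and three examples that delimit the results are in Appendix~\ref{app:examples}.

\section{Related Work}\label{sec:related}

Ben Basat et al.~\cite{BTK17} showed that the probability ranking principle is suboptimal when publishers are strategic, and that randomization can help. Madmon et al.~\cite{MPRT23} studied the convergence of publishers' dynamics. Dekel et al.~\cite{DMTK26} did so for generative search, and found in simulations that stable mechanisms need not maximize welfare. Mordo et al.~\cite{Mordo25} showed that novelty-based ranking reduces herding. The closest work is that of Reinman et al.~\cite{RMTK26}, whose model we adopt and whose main theorem we restate in Section~\ref{sec:game}. None of these papers guarantees optimal welfare for a diversified list.

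In recommendation, the Shapley mediator of Ben-Porat and Tennenholtz~\cite{BT18} guarantees stability but not optimality. Yao et al.~\cite{Yao23} design \emph{rewards} that turn a position-weighted welfare into a potential function. Consequently some equilibrium is optimal, and in a special family of games all are. Hu et al.~\cite{HJJS23} \emph{remove} producers who miss prescribed criteria, and reach optimal welfare in limiting cases. Our ranker controls only the order of the results, and all equilibria are optimal.

Several of our ideas have precedents. Priority orders, and the enforcement of a target profile at the expense of deviators, are used in cost sharing and utility design~\cite{CRV10,FH13,MW13}. Harks et al.~\cite{HHHS18} first improve a given profile until it can be enforced. Passing from one good deviation per player to a welfare bound is Roughgarden's smoothness argument~\cite{R15}. Our coalition argument is the standard one for inessential games~\cite{Moulin86}, and Proposition~\ref{prop:second} adapts the integer-game device of implementation theory~\cite{Maskin99}. Look-ahead has been used to diversify a \emph{fixed} corpus~\cite{Feng18}; ours ranges over documents that could be written.

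\section{Diversity-Based Ranking Model}\label{sec:model}

We follow the model of~\cite{RMTK26}. Table~\ref{tab:notation} collects the main notation.

\begin{table}[t]
\caption{Notation.}\label{tab:notation}
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
$N$ & Publishers, $\{1,\dots,n\}$ & $g(y\mid L)$ & Gain from document $y$ below list $L$\\ \hline
$\X$ & Document space & $c_j(z)$ & Gain at position $j$ of list $z$\\ \hline
$P$ & Aspect distribution & $W(z)$, $W^*$ & Welfare of $z$, and its maximum\\ \hline
$s(y,a)$ & Similarity of $y$ to aspect $a$ & $u_i(x)$, $\SW(x)$ & Utility and welfare at profile $x$\\ \hline
\end{tabular}
\end{table}

\paragraph{Documents and aspects}
There are $n\ge2$ publishers. A document is a point of $\X=[0,1]^k$, and the query is described by a distribution $P$ over aspects $a\in[0,1]^k$. The similarity function is $s(y,a)=1-\|y-a\|^2/k$. For a list $z$, we write $z_{<j}$ for its first $j-1$ entries, $z_{-j}$ for the list with entry $j$ deleted, and $z\cat y$ for the list with $y$ appended.

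\paragraph{Ranking functions}
A ranking function is a measurable map from profiles $x\in\X^n$ to orderings of all $n$ publishers or, if it is randomized, to distributions over orderings. A \emph{score-based} ranking function fills the positions from the top. At each step it selects an unranked publisher of maximal score, and ties go to the smallest index. A score is \emph{index-free} if it depends on the profile only through the candidate document and the list of documents already ranked.

\subsection{User Utility Functions}

A user utility function $v$ assigns a value in $[0,1]$ to a position, given the similarities of the documents at and above that position. We assume throughout that $v$ is continuous, so that all maxima below are attained. The \emph{gain} from showing $y$ directly below $L=(L_1,\dots,L_m)$, where $0\le m<n$, is
\[
g(y\mid L)=\E_{a\sim P}\big[v\big(m+1,(s(L_1,a),\dots,s(L_m,a),s(y,a))\big)\big].
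\]
With the convention $\min\emptyset=1$, the two utilities of~\cite{RMTK26} have the gains
\begin{align*}
g^{\mathrm{coverage}}(y\mid L)&=\E\Big[s(y,a)\prod_{l\in L}\big(1-s(l,a)\big)\Big],\\
g^{\mathrm{novelty}}(y\mid L)&=\E\Big[s(y,a)\min_{l\in L}\big(s(y,a)-s(l,a)\big)^2\Big].
\end{align*}

\begin{definition}[Monotonicity]
The utility $v$ is \emph{monotone} if $g(y\mid L)\le g(y\mid L')$ whenever $L'$ is a prefix of $L$. It is \emph{deletion-monotone} if this holds whenever $L'$ is a subsequence of $L$.
\end{definition}

The first condition is that of~\cite{RMTK26}, stated for gains. The two coincide whenever $g(y\mid L)$ ignores the order of $L$, since $L$ can then be rearranged to begin with $L'$. Hence coverage and novelty are deletion-monotone. So are relevance with nonincreasing position discounts and cascade models with document-dependent continuation probabilities.

\subsection{User Welfare}

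For a list $z\in\X^n$, define
\[
c_j(z)=g(z_j\mid z_{<j}),\qquad W(z)=\sum_{j=1}^n c_j(z),\qquad W^*=\max_{z\in\X^n}W(z).
\]
A list is \emph{optimal} if $W(z)=W^*$. Welfare is \emph{order-free} if $W$ is invariant under permutations of the list. Coverage welfare is order-free, because the sum telescopes:
\begin{equation}\label{eq:cov}
W(z)=1-\E\prod_{j=1}^n\big(1-s(z_j,a)\big).
\end{equation}

\section{Diversity-Based Ranking in Competitive Search}\label{sec:game}

Each publisher $i$ chooses a document $x_i\in\X$. Her utility is $u_i(x)=g(x_i\mid L)$, where $L$ lists the documents ranked above hers. If the ranking is randomized, we take the expectation. The welfare of the displayed list is thus $\SW(x)=\sum_i u_i(x)$, and $\SW(x)\le W^*$ under every ranking function.

\subsection{Notions of Stability}

\begin{definition}[Equilibria]
A profile $x$ is an \emph{$\varepsilon$-equilibrium} if $u_i(x)\ge u_i(y,x_{-i})-\varepsilon$ for all $i$ and $y$. For $\varepsilon=0$ it is a (pure Nash) \emph{equilibrium}. A distribution over profiles is a \emph{coarse correlated equilibrium} (CCE) if $\E\,u_i(x)\ge\E\,u_i(y,x_{-i})$ for all $i$ and $y$.
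\end{definition}

Pure, mixed and correlated equilibria are all CCEs. The \emph{regret} of publisher $i$ over profiles $x^1,\dots,x^T$ is
\[
\mathrm{Reg}_i=\sup_{y}\sum_{\tau=1}^T\big(u_i(y,x^\tau_{-i})-u_i(x^\tau)\big).
\]
An \emph{improving move} is a unilateral change that strictly benefits the mover. A game is \emph{weakly acyclic} if from every profile some finite sequence of improving moves leads to an equilibrium (cf.~\cite{Young93}). In a finite weakly acyclic game, choosing improving moves uniformly at random reaches an equilibrium with probability one.

\subsection{Games Induced by UIR}

UIR is the score-based ranking function whose score is $g(x_i\mid L)$.

\begin{known}[Reinman et al.~\cite{RMTK26}, Theorem 2]
Let $v$ be monotone. Under UIR, every profile with $x_i\in\argmax_{y\in\X}g(y\mid x_{<i})$ for all $i$ is an equilibrium. If each of these maximizers is unique, so is the equilibrium.
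\end{known}

\begin{observation}\label{obs:uir}
For every $n$ and $\varepsilon>0$, there is a game with a deletion-monotone utility in which $W^*\ge n-\varepsilon$ and every UIR equilibrium has welfare $1$.
\end{observation}

In that game, the document with the highest immediate gain ends the user's session; see Appendix~\ref{app:uir}. Table~\ref{tab:summary} compares UIR with our ranking functions.

\begin{table}[t]
\caption{Summary of the guarantees. An equilibrium exists in every row.}\label{tab:summary}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Ranking function} & \textbf{User utility} & \textbf{Outcome} & \textbf{Result}\\ \hline
UIR & Monotone & Welfare can approach $W^*/n$ & \cite{RMTK26}, Observation~\ref{obs:uir}\\ \hline
WIR & Deletion-monotone & Every equilibrium attains $W^*$ & Theorem~\ref{thm:wir}\\ \hline
Anchored & Deletion-monotone & Every CCE attains $W^*$ & Theorem~\ref{thm:anchor}\\ \hline
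Appendix~\ref{app:second} & Monotone & Best possible for deterministic ranking & Proposition~\ref{prop:second}\\ \hline
Randomly anchored & Coverage & A prescribed corpus is the only equilibrium & Theorem~\ref{thm:random}\\ \hline
\end{tabular}}
\end{table}

\section{Welfare-Induced Ranking}\label{sec:wir}

In Sections~\ref{sub:wir} and~\ref{sub:anchor}, $v$ is deletion-monotone. There, $\X$ may be any nonempty compact subset of the cube, such as a finite grid, with $W^*$ defined over that subset.

\subsection{Optimality of All Equilibria}\label{sub:wir}

\begin{definition}[Welfare-induced ranking]
For a profile $x$ and a set $B\subseteq N$, let
\[
V(x,B)=\max\{W(z): z\in\X^n,\ z_j=x_j\text{ for all }j\in B\}.
\]
WIR is the score-based ranking function in which, when $B$ is the set of publishers already ranked, publisher $i$ has the score $V(x,B\cup\{i\})$.
\end{definition}

This score is continuous in the documents. If welfare is order-free, it equals
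\[
\max_{y\in\X^{\,n-|L|-1}}W(L\cat x_i\cat y),
\]
where $L$ lists the ranked documents. It is then index-free, like the scores in~\cite{RMTK26}. For general utilities, optimality cannot be obtained with an index-free score (Example~\ref{ex:index}).

Call $B$ \emph{completable} at $x$ if $V(x,B)=W^*$. Starting from $A_0=\emptyset$, scan the publishers in increasing order. If $A_{i-1}\cup\{i\}$ is completable, publisher $i$ is \emph{accepted} and $A_i=A_{i-1}\cup\{i\}$. Otherwise she is \emph{rejected} and $A_i=A_{i-1}$. Every $A_i$ is completable and depends only on $x_1,\dots,x_i$.

\begin{lemma}\label{lem:scan}
WIR places the accepted publishers first, in increasing order of index.
\end{lemma}

The reason is that subsets of completable sets are completable (Appendix~\ref{app:scan}). The next lemma shows that the last position is a sufficient deterrent. Call a list $z$ \emph{$\varepsilon$-locally optimal} if $W(z_{-i}\cat y)\le W(z)+\varepsilon$ for all $i$ and $y$. Optimal lists are $0$-locally optimal.

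\begin{lemma}\label{lem:last}
If $z$ is $\varepsilon$-locally optimal, then $g(y\mid z_{-i})\le c_i(z)+\varepsilon$ for all $i$ and $y$.
\end{lemma}

Demoting a publisher hurts nobody else, so anything she gains is also a gain in welfare (Appendix~\ref{app:last}). To rule out bad equilibria, we need a complementary fact: at any profile, the utilities that the publishers can obtain unilaterally add up to at least $W^*$.

\begin{lemma}\label{lem:claim}
For every profile $x$ there is an optimal list $z$ such that, for every $i$, publisher $i$ is accepted at $(z_i,x_{-i})$ and $u_i(z_i,x_{-i})\ge c_i(z)$.
\end{lemma}

The list $z$ is an optimal completion of the accepted documents (Appendix~\ref{app:claim}). For a list $L$, let $Y(L)$ be the set of documents $y$ such that $L\cat y$ is a prefix of an optimal list. Our main result follows.

\begin{theorem}\label{thm:wir}
Let $v$ be deletion-monotone, let $P$ be any aspect distribution, and consider the game induced by WIR.
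\begin{enumerate}
\item The recursion
\begin{equation}\label{eq:rec}
x_i\in\argmax_{y\in Y(x_{<i})}g(y\mid x_{<i}),\qquad i=1,\dots,n,
\end{equation}
has a solution, and every solution is an equilibrium.
\item Every equilibrium has welfare exactly $W^*$, and every $\varepsilon$-equilibrium has welfare at least $W^*-n\varepsilon$. If the optimal list is unique, all equilibria display it and have the same utility vector.
\item If welfare is order-free, the equilibria are exactly the solutions of~\eqref{eq:rec}. Hence the equilibrium is unique if and only if each maximizer is unique. If in addition $\X$ is finite, the game is weakly acyclic.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1: existence.}
The optimal lists form a nonempty compact set. So if $x_{<i}$ is a prefix of an optimal list, $Y(x_{<i})$ is nonempty and compact, and the maximum in~\eqref{eq:rec} is attained. By induction, every partial solution extends to a solution, and every solution $x$ is an optimal list. At such an $x$ everyone is accepted, so $u_i(x)=c_i(x)$ by Lemma~\ref{lem:scan}.

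Suppose that publisher $i$ deviates to $y$. Publishers $1,\dots,i-1$ remain accepted. There are two cases.
\begin{itemize}
\item If $y\in Y(x_{<i})$, she is accepted and receives $g(y\mid x_{<i})$, which is at most $c_i(x)$ by~\eqref{eq:rec}.
\item If $y\notin Y(x_{<i})$, she is rejected. All later publishers are accepted, because the optimal list $x$ agrees with the new profile outside $i$. She is therefore last and receives $g(y\mid x_{-i})$, which is at most $c_i(x)$ by Lemma~\ref{lem:last}.
\end{itemize}
Thus $x$ is an equilibrium.

\emph{Part 2: optimality.}
Let $x$ be an $\varepsilon$-equilibrium and take $z$ from Lemma~\ref{lem:claim}. For every $i$,
\[
u_i(x)\ge u_i(z_i,x_{-i})-\varepsilon\ge c_i(z)-\varepsilon.
\]
Summing gives $\SW(x)\ge W^*-n\varepsilon$. For $\varepsilon=0$, the bound $\SW(x)\le W^*$ forces $\SW(x)=W^*$ and $u_i(x)=c_i(z)$ for all $i$. If $z$ is the only optimal list, it must be the displayed list.

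\emph{Part 3: characterization and dynamics.}
Call an improving move \emph{good} if the mover is accepted after it. We claim that a profile $x$ with no good move solves~\eqref{eq:rec}. Indeed, Lemma~\ref{lem:claim} gives $u_i(x)\ge c_i(z)$ for all $i$, so the displayed list is optimal. Since welfare is order-free, $x$ itself is an optimal list. Hence $x_i\in Y(x_{<i})$ and $u_i(x)=g(x_i\mid x_{<i})$ for all $i$. A move to $y\in Y(x_{<i})$ keeps $i$ accepted and gives her $g(y\mid x_{<i})$. No such move is improving, which proves the claim. An equilibrium has no good move, so the claim and Part~1 give the characterization.

Now let $\psi_i(x)=u_i(x)$ if $i$ is accepted, and $\psi_i(x)=-1$ otherwise. By Lemma~\ref{lem:scan}, $\psi_i$ depends only on $x_1,\dots,x_i$. A good move by $i$ strictly increases $\psi_i$ and leaves $\psi_1,\dots,\psi_{i-1}$ unchanged, so it increases $(\psi_1,\dots,\psi_n)$ lexicographically. If $\X$ is finite, repeated good moves therefore end at a profile with no good move. By the claim and Part~1, that profile is an equilibrium.
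\end{proof}

\subsection{Coalitions and Learning Dynamics}\label{sub:anchor}

WIR lets the publishers choose among the optimal lists. Committing to a single list yields stronger forms of stability.

\begin{definition}[Anchored ranking]
Fix $t\in\X^n$, and call publisher $i$ \emph{compliant} if $x_i=t_i$. A ranking function is \emph{anchored at $t$} if it places the compliant publishers first, in increasing order of index. The others may be ordered by any rule, for example by their UIR scores.
\end{definition}

By Lemma~\ref{lem:scan}, WIR is anchored whenever the optimal list is unique.

\begin{theorem}\label{thm:anchor}
Let $v$ be deletion-monotone, and let the ranking function be anchored at $t$.
\begin{enumerate}
\item Every CCE has expected welfare at least $W(t)$. Every sequence of profiles satisfies
\[
\frac1T\sum_{\tau=1}^T\SW(x^\tau)\ge W(t)-\frac1T\sum_{i\in N}\mathrm{Reg}_i.
\]
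\item If $t$ is $\varepsilon$-locally optimal, it is an $\varepsilon$-equilibrium. If $t$ is optimal, no coalition can increase its total utility by deviating from $t$, and every CCE has welfare $W^*$ with probability one.
\item If $t$ is optimal and the noncompliant publishers are ordered by decreasing index, the game is weakly acyclic.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $c_i=c_i(t)=u_i(t)$. The documents above a compliant publisher $i$ form a subsequence of $t_{<i}$. Hence
\begin{equation}\label{eq:secure}
u_i(t_i,x_{-i})\ge c_i\qquad\text{for all }x_{-i}.
\end{equation}

\emph{Part 1: welfare.}
Use the deviation $y=t_i$ in the definitions of CCE and regret, apply~\eqref{eq:secure}, and sum over $i$.

\emph{Part 2: stability.}
A lone deviator from $t$ is ranked last, so Lemma~\ref{lem:last} gives the first statement. Now let $t$ be optimal and let a coalition $K$ deviate. By~\eqref{eq:secure}, its total utility is at most $W^*-\sum_{j\notin K}c_j=\sum_{i\in K}c_i$. The statement about CCEs follows from Part~1 and $\SW\le W^*$.

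\emph{Part 3: dynamics.}
Let $b(x)$ be the sum of $2^{n-i}$ over the compliant publishers $i$. Since $b$ takes finitely many values, it suffices to show that at any non-equilibrium $x$, one or two improving moves increase $b$. If some publisher improves by complying, one move does so.

Otherwise,~\eqref{eq:secure} gives $u_j(x)\ge c_j$ for all $j$, and equality holds because $\sum_jc_j=W^*$. Let $i$ make an improving move, necessarily to a document other than $t_i$, and call the new profile $x'$. Since $u_i(x')>c_i$, some $j\ne i$ has $u_j(x')<c_j$. By~\eqref{eq:secure}, $j$ is noncompliant.

Suppose that $j>i$. Then $i$ is below $j$ at $x'$, and the relative order of the publishers other than $i$ is unchanged. So the list above $j$ at $x'$ is a subsequence of the list above $j$ at $x$. This gives $u_j(x')\ge u_j(x)=c_j$, a contradiction. Hence $j<i$. By~\eqref{eq:secure}, complying is an improving move for $j$ at $x'$. The two moves increase $b$ by at least $2^{n-j}-2^{n-i}>0$.
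\end{proof}

\paragraph{Imperfect optimization}
A ranker that cannot find an optimal list can start from any list $t$, such as the list displayed at a UIR equilibrium. It then replaces $t$ by $t_{-i}\cat y$ as long as this raises $W$ by more than $\varepsilon$. Since $0\le W\le n$, there are at most $n/\varepsilon$ replacements, each found by $n$ maximizations of the UIR score. Under anchoring at the final list, that list is an $\varepsilon$-equilibrium, and every CCE is at least as good as the starting list.

\paragraph{Heterogeneous publishers and multiple queries}
Suppose that publisher $i$ is restricted to a known compact set $X_i$. Suppose also that her document is ranked separately for finitely many queries, each with a deletion-monotone gain, and that her gains are added. Choose a feasible profile $t$ and one ordering per query so as to maximize total welfare, and let $c_i$ be the resulting utility of $i$. For each query, place the compliant publishers first, in that query's ordering. Then~\eqref{eq:secure} still holds, and $\sum_ic_i$ is the maximal welfare. The arguments for Part~1, and for Part~2 with an optimal $t$, use only these two facts. So $t$ resists all coalitions and every CCE is optimal in this setting too.

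\subsection{Limits of the Guarantees}

Weak acyclicity cannot be strengthened to convergence of \emph{all} sequences of improving moves, whichever ranking function is used to make all equilibria optimal (Example~\ref{ex:cycle}). Also, for a utility that is only monotone, $W^*$ may be out of reach in equilibrium (Example~\ref{ex:mono}). For such utilities we can still secure the best outcome available to deterministic ranking.

\begin{proposition}\label{prop:second}
Let $\X=[0,1]^k$ and let $v$ be monotone. There is a deterministic ranking function that has an equilibrium, and each of whose equilibria has at least the welfare of every equilibrium of every deterministic ranking function.
\end{proposition}

The construction targets the best list that demotion can enforce. The proof is in Appendix~\ref{app:second}.

\section{Stability and Diversity Analysis}\label{sec:div}

In this section $\X=[0,1]^k$.

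\subsection{Diversity under WIR}

By Theorem~\ref{thm:wir}, publishers can herd under WIR only if a list of identical documents is optimal for users. The next result describes the equilibrium corpus more precisely.

\begin{proposition}\label{prop:div}
Every equilibrium under WIR has the following properties.
\begin{enumerate}
\item Under the novelty utility, its $n$ documents are distinct.
\item Under the coverage utility with $|\mathrm{supp}(P)|\le n$, every aspect in the support is published as a document, and the welfare is $1$.
\item Under the coverage utility with $k=1$ and $|\mathrm{supp}(P)|>n$, its documents are the $n$ distinct zeros of the degree-$n$ orthogonal polynomial of $P$, that is, the Gauss quadrature nodes of $P$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:div}, identifies the optimal lists. The first property also holds under UIR~\cite[Lemma~5]{RMTK26}. The other two do not. For example, let $P$ be uniform on $[0,1]$. Under UIR with the coverage utility, everyone publishes $1/2$~\cite[Lemma~4]{RMTK26}. Under WIR, the documents are the zeros of the shifted Legendre polynomial, which has leading coefficient $\binom{2n}{n}$ and squared norm $1/(2n+1)$~\cite{Szego}. By~\eqref{eq:cov}, the probability $1-\SW$ that the user is left unsatisfied is
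\[
\frac{1}{(2n+1)\,4^n}\ \text{ under UIR},\qquad
\frac{1}{(2n+1)\binom{2n}{n}^2}\ \text{ under WIR}.
\]
The latter is smaller by a factor of at least $4^n/(4n)$.

\begin{observation}\label{obs:circle}
Let $k=2$ and let $P$ be uniform on a circle in $[0,1]^2$. Under the coverage utility, the only optimal list consists of $n$ copies of the center.
\end{observation}

The proof is in Appendix~\ref{app:circle}. A ranker that values diversity for its own sake may therefore wish to stabilize a corpus that does not maximize $W$. We turn to this task next.

\subsection{Diversity under Randomized Ranking}

A ranking function is \emph{randomly anchored at $t$} if it places the compliant publishers first in a uniformly random order, followed by the others in any order. Under the coverage utility, each compliant publisher then receives her Shapley value within the compliant group; Shapley values also underlie the mediator of~\cite{BT18}. Let
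\[
\rho=(n+1)^{-1/(n-1)},\qquad \delta_n=1-\sqrt{\rho}\le\frac{\ln(n+1)}{2(n-1)}.
\]
Since $n+1\le3^{n-1}$, we have $\rho\ge1/3$, and so $\delta_n<1/2$ for all $n\ge2$. We need one elementary inequality, proved in Appendix~\ref{app:rho}.

\begin{lemma}\label{lem:rho}
For $m=0,\dots,n-1$, we have $\rho^{-m}-\rho>(m+1)/(n-m)$.
\end{lemma}

\begin{theorem}\label{thm:random}
Consider the coverage utility and any aspect distribution $P$.
\begin{enumerate}
\item Let $t_1,\dots,t_n$ be any documents in $[\delta_n,1-\delta_n]^k$. Under a ranking function randomly anchored at $t$, the profile $t$ is the unique equilibrium. It can be reached from every profile by at most $n$ improving moves.
\item The profiles that are equilibria under at least one deterministic ranking function form a set of Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1: randomized ranking.}
Each coordinate of $t_j$ is within $\sqrt\rho$ of every point of $[0,1]$. Hence $1-s(t_j,a)\le\rho$ for all $j$ and $a$.

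Fix $x\ne t$. Let $C$ be its set of compliant publishers, let $m=|C|<n$, and put
\[
R=\E\prod_{j\in C}\big(1-s(t_j,a)\big).
\]
By telescoping, the compliant publishers receive $1-R$ in total, and all publishers together receive at most $1$. So some $i\notin C$ has $u_i(x)\le R/(n-m)$.

Suppose that $i$ complies. The number $\ell$ of members of $C$ ranked below her is then uniform on $\{0,\dots,m\}$. Given the order, the product of $1-s(t_j,a)$ over the publishers above her is at least $\rho^{-\ell}\prod_{j\in C}(1-s(t_j,a))$, because each omitted factor is at most $\rho$. Also $s(t_i,a)\ge1-\rho$. Therefore
\[
u_i(t_i,x_{-i})\ \ge\ \frac{(1-\rho)R}{m+1}\sum_{\ell=0}^m\rho^{-\ell}\ =\ R\,\frac{\rho^{-m}-\rho}{m+1}.
\]
If $R>0$, this exceeds $R/(n-m)$ by Lemma~\ref{lem:rho}. If $R=0$, then $u_i(x)=0$, whereas complying puts her first with probability $1/(m+1)$ and so gives her positive utility. In both cases, complying is an improving move.

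Thus no $x\ne t$ is an equilibrium, and at most $n$ such moves lead to $t$. Finally, apply the argument to $x=(y,t_{-i})$ with $y\ne t_i$. Here $i$ is the only noncompliant publisher, so $u_i(t)>u_i(y,t_{-i})$. Hence $t$ is an equilibrium.

\emph{Part 2: deterministic ranking.}
Let $x$ be an equilibrium under a deterministic ranking function, and let $i$ be ranked last. Put $w(a)=\prod_{j\ne i}(1-s(x_j,a))$. She receives $\E[w(a)s(x_i,a)]$. After a deviation to $y$, she receives at least $\E[w(a)s(y,a)]$ wherever she is ranked. So $x_i$ minimizes $\E[w(a)\|y-a\|^2]$ over $y\in\X$.

If $\E w>0$, then $x_i=\E[w(a)a]/\E w$, so $x$ lies on the graph of a measurable function of $x_{-i}$. If $\E w=0$, then $w$ vanishes on $\mathrm{supp}(P)$. Fixing one point $a_0\in\mathrm{supp}(P)$ in advance, we get $x_j=a_0$ for some $j$. These conditions define finitely many null sets, none of which depends on the ranking function.
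\end{proof}

Choosing distinct $t_1,\dots,t_n$ gives a single ranking function whose unique equilibrium consists of $n$ distinct documents for \emph{every} aspect distribution. This includes the symmetric distributions on which xQuAD and UIR produce identical documents.

\section{Conclusions and Future Work}\label{sec:conc}

We strengthened the existence guarantee of utility-induced ranking to a guarantee that equilibria exist and are all optimal, using only the order of the results. We also showed that, under the coverage utility, randomization lets the ranker stabilize any corpus away from the boundary.

Several questions remain. Evaluating the WIR score is a global optimization problem, and we make no claim that it can be solved efficiently. Away from equilibrium, our ranking functions may order a given corpus worse than UIR does, and they rely on publishers being able to choose embeddings exactly. It would be useful to know which guarantees survive noisy embeddings, private production costs, or a requirement that the ranker treat all publishers symmetrically.

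\begin{thebibliography}{99}\small
\bibitem{BTK17} R. Ben Basat, M. Tennenholtz, and O. Kurland. A game theoretic analysis of the adversarial retrieval setting. \emph{JAIR} 60, 2017.
\bibitem{BT18} O. Ben-Porat and M. Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. \emph{NeurIPS}, 2018.
\bibitem{CRV10} H.-L. Chen, T. Roughgarden, and G. Valiant. Designing network protocols for good equilibria. \emph{SIAM J. Comput.} 39(5), 2010.
\bibitem{DMTK26} S. Dekel, O. Madmon, M. Tennenholtz, and O. Kurland. Learning dynamics of strategic publishers in generative AI ecosystems. arXiv:2607.25514, 2026.
\bibitem{FH13} P. von Falkenhausen and T. Harks. Optimal cost sharing for resource selection games. \emph{Math. Oper. Res.} 38(1), 2013.
\bibitem{Feng18} Y. Feng et al. From greedy selection to exploratory decision-making: Diverse ranking with policy-value networks. \emph{SIGIR}, 2018.
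\bibitem{HHHS18} T. Harks, M. Hoefer, A. Huber, and M. Surek. Efficient black-box reductions for separable cost sharing. arXiv:1802.10351, 2018.
\bibitem{HJJS23} X. Hu, M. Jagadeesan, M. I. Jordan, and J. Steinhardt. Incentivizing high-quality content in online recommender systems. arXiv:2306.07479, 2023.
\bibitem{KT22} O. Kurland and M. Tennenholtz. Competitive search. \emph{SIGIR}, 2022.
\bibitem{MPRT23} O. Madmon, I. Pipano, I. Reinman, and M. Tennenholtz. The search for stability: Learning dynamics of strategic publishers with initial documents. arXiv:2305.16695, 2023.
\bibitem{MW13} J. R. Marden and A. Wierman. Overcoming the limitations of utility design for multiagent systems. \emph{IEEE Trans. Autom. Control} 58(6), 2013.
\bibitem{Maskin99} E. Maskin. Nash equilibrium and welfare optimality. \emph{Rev. Econ. Stud.} 66(1), 1999.
\bibitem{Mordo25} T. Mordo et al. Ameliorating the herding effect driven by search engines using diversity-based ranking. \emph{ICTIR}, 2025.
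\bibitem{Moulin86} H. Moulin. \emph{Game Theory for the Social Sciences}, 2nd ed. NYU Press, 1986.
\bibitem{RRTK17} N. Raifer, F. Raiber, M. Tennenholtz, and O. Kurland. Information retrieval meets game theory: The ranking competition between documents' authors. \emph{SIGIR}, 2017.
\bibitem{RMTK26} I. Reinman, O. Madmon, M. Tennenholtz, and O. Kurland. Stability in competitive search with results diversification. \emph{ICTIR}, 2026. arXiv:2606.10053.
\bibitem{R15} T. Roughgarden. Intrinsic robustness of the price of anarchy. \emph{J. ACM} 62(5), 2015.
\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. AMS, 1975.
\bibitem{Yao23} F. Yao et al. Rethinking incentives in recommender systems: Are monotone rewards always beneficial? arXiv:2306.07893, 2023.
\bibitem{Young93} H. P. Young. The evolution of conventions. \emph{Econometrica} 61(1), 1993.
\end{thebibliography}

\appendix

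\section{Omitted Proofs}\label{app:proofs}

\subsection{Observation~\ref{obs:uir}}\label{app:uir}
\begin{proof}
Let $k=1$ and let $P$ be the point mass at $0$. Identify a document $y$ with its similarity $\sigma=1-y^2\in[0,1]$. For a positive integer $M$, the gain $g(\sigma\mid L)=\sigma\prod_{l\in L}(1-l^M)$ is deletion-monotone.

Under UIR, publisher $1$ obtains utility $1$ by choosing $\sigma=1$. So every equilibrium contains a document of similarity $1$. UIR ranks such a document first, and all other documents gain $0$. In contrast, $n$ copies of a fixed $\sigma<1$ have welfare tending to $n\sigma$ as $M\to\infty$. Take $\sigma$ close to $1$ and then $M$ large.
\end{proof}

\subsection{Lemma~\ref{lem:scan}}\label{app:scan}
\begin{proof}
Let $i$ be accepted, and suppose inductively that the set ranked so far is $A_{i-1}$. Publisher $i$ has the score $W^*$, which is the largest possible. An unranked publisher $j<i$ was rejected, so $A_{j-1}\cup\{j\}$ is not completable. Neither is its superset $A_{i-1}\cup\{j\}$, so the score of $j$ is below $W^*$. Thus $i$ is the smallest index of maximal score, and she is selected.
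\end{proof}

\subsection{Lemma~\ref{lem:last}}\label{app:last}
\begin{proof}
For $j\ne i$, the documents above $z_j$ in $z_{-i}\cat y$ form a subsequence of $z_{<j}$. By deletion-monotonicity,
\[
W(z)+\varepsilon\ \ge\ W(z_{-i}\cat y)\ \ge\ \sum_{j\ne i}c_j(z)+g(y\mid z_{-i}).
\]
Subtracting $\sum_{j\ne i}c_j(z)$ completes the proof.
\end{proof}

\subsection{Lemma~\ref{lem:claim}}\label{app:claim}
\begin{proof}
The set $A_n$ is completable at $x$, so some optimal list $z$ agrees with $x$ on $A_n$. Fix $i$. Replacing $x_i$ by $z_i$ does not change $A_{i-1}$, and $z$ agrees with the new profile on $A_{i-1}\cup\{i\}$. Hence $i$ is accepted. By Lemma~\ref{lem:scan}, the list above her is $(z_j)_{j\in A_{i-1}}$ in increasing order of $j$. This is a subsequence of $z_{<i}$, so her utility is at least $g(z_i\mid z_{<i})=c_i(z)$.
\end{proof}

\subsection{Proposition~\ref{prop:second}}\label{app:second}
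\begin{proof}
For a profile $x$, let $\underline u_i(x)$ be the minimum utility of $i$ over all $n!$ orderings. This is a continuous function of $x$. Call a list $t$ \emph{enforceable} if $\underline u_i(y,t_{-i})\le c_i(t)$ for all $i$ and $y$. The enforceable lists form a closed, hence compact, set.

The list displayed at any equilibrium of any deterministic ranking function is enforceable. To see this, rename the publishers by their positions and apply the equilibrium inequalities. In particular, the set is nonempty by the UIR theorem. Let $t$ maximize $W$ over it. Define a ranking function as follows, with compliance relative to $t$.
\begin{itemize}
\item If everyone complies, rank by increasing index.
\item If exactly one publisher is noncompliant, use the lexicographically first ordering that minimizes her utility.
\item Otherwise, place first the noncompliant publisher $i$ with the smallest $\|x_i-t_i\|$, breaking ties by index, and rank the rest by index.
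\end{itemize}
Since $t$ is enforceable, it is an equilibrium.

Let $x$ be any equilibrium and fix $i$. If all other publishers comply, she can obtain $c_i(t)$ by complying. Otherwise, any $y\ne t_i$ sufficiently close to $t_i$ puts her first. Continuity and monotonicity then give $u_i(x)\ge g(t_i\mid\emptyset)\ge c_i(t)$. In both cases $u_i(x)\ge c_i(t)$, so $\SW(x)\ge W(t)$. The choice of $t$ completes the proof.
\end{proof}

\subsection{Proposition~\ref{prop:div}}\label{app:div}
\begin{proof}
By Theorem~\ref{thm:wir}, the displayed list $z$ is optimal.

\emph{Part 1.}
Suppose that $z_j$ repeats an earlier document. Then $c_j(z)=0$, and Lemma~\ref{lem:last} gives $g(y\mid z_{-j})=0$ for all $y$. However, for each fixed $a$, the expression $s(y,a)\min_{l\in z_{-j}}(s(y,a)-s(l,a))^2$ is positive for all $y$ outside finitely many spheres centered at $a$. By Tonelli's theorem, $\int_\X g(y\mid z_{-j})\,dy>0$, a contradiction.

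\emph{Part 2.}
By~\eqref{eq:cov}, $W\le1$, with equality exactly when every point of the support appears in the list. Such a list exists because $|\mathrm{supp}(P)|\le n$.

\emph{Part 3.}
By~\eqref{eq:cov}, $1-W(z)=\E[p(a)^2]$, where $p(a)=\prod_j(a-z_j)$. The rest is classical~\cite{Szego}, and we include it for completeness. Since the support has more than $n$ points, $\E[pq]$ is an inner product on polynomials of degree at most $n$. Let $\pi$ be the monic polynomial of degree $n$ that is orthogonal to all polynomials of lower degree. Every monic $p$ of degree $n$ satisfies $\E[p^2]=\E[\pi^2]+\E[(p-\pi)^2]$, so $\pi$ is the unique minimizer.

It remains to show that $\pi$ has $n$ distinct zeros in $[0,1]$. Let $q$ be the product of $a-\xi$ over the points $\xi\in(0,1)$ at which $\pi$ changes sign. Then $\pi q$ does not change sign on $[0,1]$. If $\deg q<n$, then $\E[\pi q]=0$, so $\pi q$ vanishes on the support. This is impossible, as $\pi q$ has at most $n$ distinct zeros. Hence $\deg q=n$, and the optimal lists are exactly the orderings of the zeros of $\pi$.
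\end{proof}

\subsection{Observation~\ref{obs:circle}}\label{app:circle}
\begin{proof}
Identify the plane with $\mathbb C$ so that the circle is $|a|=r$, with $r>0$. Write $p(a)=\prod_j(a-z_j)=\sum_{d=0}^np_da^d$, where $p_n=1$. By~\eqref{eq:cov} and Parseval's identity,
\[
1-W(z)=2^{-n}\,\E|p(a)|^2=2^{-n}\sum_{d=0}^n|p_d|^2r^{2d}.
\]
This is minimized only by $p(a)=a^n$.
\end{proof}

\subsection{Lemma~\ref{lem:rho}}\label{app:rho}
\begin{proof}
For $m=0$, the claim is equivalent to $n+1>(1+\frac1{n-1})^{n-1}$. This holds because the right side is below $e<3$.

For $1\le m\le n-1$, since $\rho<1$, it suffices to show that $\rho^{-m}\ge1+\frac{m+1}{n-m}=\frac{n+1}{n-m}$. Equivalently, we need $h(m)\ge0$, where
\[
h(m)=m\ln(1/\rho)+\ln(n-m)-\ln(n+1).
\]
The function $h$ is concave and $h(n-1)=0$, so it is enough to check that $h(1)\ge0$. This says $n+1\ge(1+\frac2{n-1})^{n-1}$. For $n=2,\dots,6$, the right side equals $3$, $4$, $125/27$, $81/16$ and $16807/3125$, respectively, and the inequality holds. For $n\ge7$, the right side is below $e^2<8$.
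\end{proof}

\section{Examples}\label{app:examples}

In all three examples, $k=1$, $P$ is the point mass at $0$, and a document is identified with its similarity $\sigma\in[0,1]$. The top position has the gain $g(\sigma\mid\emptyset)=\sigma$.

\begin{example}[Monotonicity alone does not suffice]\label{ex:mono}
Let $n=3$ and $g(\sigma\mid L)=\sigma(1-\frac34L_1)$ for nonempty $L$. This utility is monotone, but no ranking function, even a randomized one, has an equilibrium of welfare $W^*$.
\end{example}

Indeed, $W(z)=z_1+(z_2+z_3)(1-\frac34z_1)\le2-z_1/2$, so the only optimal list is $(0,1,1)$. The publisher of the document $0$ receives nothing. By switching to $1$, she receives at least $1/4$ in every position.

\begin{example}[Index-free scores do not suffice in general]\label{ex:index}
Let $n=2$ and $g(\sigma\mid\sigma')=\frac23\sigma(1-\sigma'^2)$. This utility is deletion-monotone, but no index-free score with lexicographic tie-breaking has an equilibrium of welfare $W^*$.
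\end{example}

The only optimal list is $(3/4,1)$, with gains $3/4$ and $7/24$. If publisher $1$ copies her rival, she wins the tie and is ranked first. When the optimal list is displayed, copying raises her utility either from $3/4$ to $1$ or from $7/24$ to $3/4$.

\begin{example}[Optimality can force cycles]\label{ex:cycle}
Let $n=2$ and $\X=\{\alpha,\beta,\gamma\}$, where $\alpha=0.6$, $\beta=0.7$ and $\gamma=0.4$. Let $g(\beta\mid\alpha)=0.1$ and $g(\alpha\mid\beta)=g(\beta\mid\beta)=0$, and let $g(\sigma\mid\sigma')=\sigma$ in all other cases. Every ranking function whose equilibria are all optimal, even a randomized one, admits a cycle of improving moves.
\end{example}

The utility is deletion-monotone and welfare is order-free. The only optimal list is $(\alpha,\alpha)$, with welfare $1.2$. Each of the eight other profiles has an improving move to another of these eight:
\begin{itemize}
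\item A profile without $\alpha$ is not an equilibrium, and one move cannot lead from it to $(\alpha,\alpha)$.
\item If the documents are $\alpha$ and $\gamma$, the publisher of $\alpha$ moves to $\beta$, which raises her utility from $0.6$ to $0.7$.
\item If the documents are $\alpha$ and $\beta$, the welfare is $0.7$, so some publisher receives at most $0.35$. She moves to $\gamma$ and receives $0.4$.
\end{itemize}
Following these moves must eventually repeat a profile.

\end{document}
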